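# Effect Recovery in Neural Additive Models: Interpretability under Dependent Features via Pairwise Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural additive models (NAM) are trained for prediction and then read one sub-network at a time. This reading is justified only if a small prediction error forces a small error in each effect. The guarantee of Xu et al. (2022) for sparse NAM assumes independence and gives no rate. Classical guarantees assume bounds on the feature density or on related operators. We show that it is enough for each *pair* of features to have a density. The densities may vanish or be unbounded, and the joint law may be singular. On a fixed set of probability $1-\delta$, and up to exact concurvity, the mean squared error of the effects is then at most a constant times that of the prediction.

More generally, we treat interactions of any order $k$, assuming that every $2k$ features have a density. We prove that the model is closed under convergence in probability. Consequently, every identifiable aspect of the effects is recovered at the prediction rate, whatever the architecture, loss or optimizer. We deduce rates for individual effects and exact support recovery without incoherence. The number $2k$ is sharp: with $(2k-1)$-wise independent features, prediction can converge polynomially while an identifiable effect cannot be estimated faster than logarithmically.

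## 1 Introduction

Deep learning is increasingly used where a prediction must come with an explanation. One way to supply it is to restrict the architecture. The neural additive model (NAM) of Agarwal et al. (2021) fits

$$\mathbb E(y\mid X)=\psi\Big(\sum_{j=1}^p f_j(X_j)\Big),\tag{1}$$

where $\psi$ is an inverse link and each *effect* $f_j$ is learned by its own sub-network. The plots of these sub-networks are the explanation.

Xu, Bu, Chaudhari and Barnett (2022) added a Group LASSO penalty to obtain the sparse NAM (SNAM), and asked whether each sub-network recovers its effect. Their Theorem 5.2 states that convergence in probability of the prediction implies convergence of the $j$-th sub-network, up to a constant, when $X_j$ is independent of the other features.

Real features are dependent, and some are functions of others. Different effects can then cancel exactly or approximately, which is called *concurvity*. It is a central objection to interpreting NAM (Siems et al., 2023; Zhang et al., 2025). Exact cancellation defeats every method. What about approximate cancellation? Can an identifiable effect stay wrong while the prediction converges? Can it converge more slowly? How much must be assumed about the features to rule this out?

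We answer these questions for a fixed number of features. Our contributions are as follows.

1. For models of order $k$ in which every $2k$ features have a density, we prove that approximate cancellation always lies close to exact cancellation (Theorem 4.2).
2. We show that the compatibility inequality of additive modelling holds automatically, up to exact concurvity, after trimming a small part of each feature's range (Theorem 4.3). At any order, a weighted version holds for exactly the identifiable quantities (Theorem 4.4).
3. We transfer any prediction rate of any estimator to its effects without loss (Theorem 5.1). This yields effect rates for SNAM with all layers fitted, and exact support recovery without incoherence.
4. We prove that $2k$ cannot be replaced by $2k-1$ (Theorem 6.2), and that the trimming cannot be removed (Example 6.3).

## 2 Dependent Features in a Nutshell

The usual route from prediction to effects is an inequality of the form

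$$\sum_j\operatorname{Var}g_j(X_j)\le C\,\mathbb E\Big(\sum_j g_j(X_j)\Big)^2.\tag{2}$$

Stone (1985, 1994) proved it, including for interactions, when the joint density is bounded above and below on a cube. Without interactions, it also follows from identifiability and compactness of the pairwise conditional expectations (Breiman and Friedman, 1985; Mammen et al., 1999). High-dimensional theory assumes a version of (2) as a compatibility condition (Meier et al., 2009).

Functional ANOVA decompositions for dependent inputs use a lower bound on the density (Chastaing et al., 2012) or a positive definite matrix of angles (Il Idrissi et al., 2023). Ferrere et al. (2026) obtain component bounds of the order of the prediction bound for a class of dependent designs of growing dimension.

A second line of work studies convergence in probability. Rüschendorf and Thomsen (1993) proved that sums $g_1(X_1)+g_2(X_2)$ form a closed space when $(X_1,X_2)$ has a density with respect to a product measure. This is the closest predecessor of Theorem 4.2. Their 1998 paper studies extensions to multivariate marginals and best additive approximations. Related results are due to Borwein and Lewis (1992) and Nutz et al. (2022), whose many-variable theorem assumes equivalence to a product measure. These arguments compare data points that differ in a single coordinate. Under pairwise densities alone, such points need not exist.

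| Work | Terms | Condition on features | Conclusion |
|---|---|---|---|
| Stone | any order | joint density bounded above and below | (2) |
| Breiman–Friedman | additive | compactness, identifiability | (2) |
| Il Idrissi et al. | any order | angle condition | $L^2$ decomposition |
| Rüschendorf–Thomsen (1993) | two terms | joint density | closed in probability |
| Xu et al. | additive | independence | consistency |
| This paper | any order $k$ | every $2k$ features have a density | closed in probability, weighted (2) for identifiable quantities |

*Table 1. Guarantees for individual effects. The operator conditions give unweighted bounds and also cover some singular pairs.*

## 3 Model, Concurvity and Contrasts

### 3.1 Model

The feature $X_j$ takes values in a standard Borel space $\mathcal X_j$, so it may be continuous, categorical or vector-valued. Let $P$ be the law of $X=(X_1,\dots,X_p)$, and let $P_U$ be the law of $X_U=(X_j)_{j\in U}$.

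A *model* is a family $\mathcal S$ of subsets of $[p]$. Its *order* is $k=\max_{S\in\mathcal S}|S|$. The *additive model* consists of the singletons. Writing $L^0$ for real measurable functions modulo null sets, put

$$\mathcal G=\prod_{S\in\mathcal S}L^0(P_S),\qquad Tg=\sum_{S\in\mathcal S}g_S(X_S).$$

A trained network is a random element $h_n\in\mathcal G$ with output $Th_n$. Any intercept is absorbed into one term.

We set $|F|_0=\int\min(1,|F|)$, integrated against the underlying measure, and

$$|g|_0=\sum_S|g_S|_0,\qquad d(g,A)=\inf_{a\in A}|g-a|_0.$$

These give complete metrics for convergence in probability.

### 3.2 Concurvity and Contrasts

The space of *exact concurvity* is

$$N=\{v\in\mathcal G:Tv=0\text{ a.s.}\}.$$

It always contains the constants that sum to zero. No data can distinguish $f$ from $f+v$ for $v\in N$.

A *contrast* is a continuous linear map $\Lambda:\mathcal G\to L^0(\nu)$, where $\nu$ is a probability measure. It is *identifiable* if $\Lambda v=0$ for all $v\in N$. The main example is the $j$-th effect up to a constant,

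$$\Lambda_jg(x,x')=g_j(x)-g_j(x'),\qquad \nu=P_j\otimes P_j.\tag{3}$$

Other examples are mixed differences of an interaction, and increments of the combined effect of a group of features.

## 4 Non-Asymptotic Analysis

We make one assumption on the features. All proofs are in Appendix A.

**Assumption 4.1 (Densities for pairs of terms).** There are $\sigma$-finite measures $\mu_j$ on $\mathcal X_j$ such that $P_{S\cup S'}$ has a density with respect to $\bigotimes_{j\in S\cup S'}\mu_j$ for all $S,S'\in\mathcal S$.

For the additive model, this asks that each pair of features have a density. For order $k$, it holds if every set of at most $2k$ features has one.

### 4.1 Stability of the Effects

**Theorem 4.2 (Stability).** Under Assumption 4.1, the following hold.

(i) The space $T\mathcal G$ is closed under convergence in probability.

(ii) For every $\delta>0$ there is $\eta>0$ with the following property. Whenever $g\in\mathcal G$ and $t>0$ satisfy $P(|Tg|>t)\le\eta$, there is $v\in N$ such that

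$$\sum_{S\in\mathcal S}P\big(|g_S(X_S)-v_S(X_S)|>t/\eta\big)\le\delta.$$

The bound is linear in $t$, and $\eta$ depends only on $\delta$, $P$ and $\mathcal S$. The effects need not be smooth, bounded or integrable.

The proof has two parts. First, we delete a set of arbitrarily small probability so that $T$ acquires a spectral gap in $L^2$. Small singular values are removed for one group of variables at a time, in a way that preserves the gaps already obtained. Second, we glue the decompositions found on these trimmed sets. This is possible because their ambiguity is finite-dimensional modulo relations of lower order.

### 4.2 Compatibility without Design Bounds

For NAM we recover (2) on almost all of each feature's range.

**Theorem 4.3 (Trimmed compatibility).** Consider the additive model under Assumption 4.1. For every $\delta>0$ there are sets $G_j$ with $P(X_j\in G_j)\ge1-\delta$ and a constant $C$ such that, for all $g_j\in L^2(P_j)$,

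$$\min_{v\in N}\sum_j\int_{G_j}(g_j-v_j)^2\,dP_j\le C\,\mathbb E\Big(\sum_jg_j(X_j)\Big)^2.$$

Moreover, the space $\{(1_{G_j}v_j)_j:v\in N\}$ is finite-dimensional.

The sets $G_j$ do not depend on $g$. On these sets, even exact concurvity can hide only finitely many parameters.

For interactions, $N$ is usually infinite-dimensional, since main effects can be moved between terms. We therefore state the result through contrasts.

**Theorem 4.4 (Weighted compatibility).** Under Assumption 4.1, a contrast $\Lambda$ is identifiable if and only if there is a weight $w$, positive $\nu$-a.e., such that

$$\int w\,(\Lambda g)^2\,d\nu\le\mathbb E(Tg)^2\qquad\text{for all }g\in\mathcal G.$$

The model does not have to be correct.

**Corollary 4.5 (Excess risk controls the effects).** Under Assumption 4.1, let $y$ be any square-integrable response. Its projection onto the $L^2$-closure of $\sum_SL^2(P_S)$ equals $Tf$ for some $f\in\mathcal G$. For every identifiable $\Lambda$, with its weight $w$, and every $h$ with square-integrable terms,

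$$\int w\,(\Lambda h-\Lambda f)^2\,d\nu\le\mathbb E(y-Th)^2-\mathbb E(y-Tf)^2.$$

## 5 Asymptotic Analysis

In this section, $X\sim P$ and $Z\sim\nu$ are independent of the training data.

### 5.1 Effect Identifiability

**Theorem 5.1 (Rate transfer).** Under Assumption 4.1, the following are equivalent for a contrast $\Lambda$.

(a) $\Lambda$ is identifiable.

(b) For every $f\in\mathcal G$ and all estimators $h_n$, if $Th_n(X)\to Tf(X)$ in probability, then $\Lambda h_n(Z)\to\Lambda f(Z)$ in probability.

(c) For every $f\in\mathcal G$, all estimators $h_n$ and every positive sequence $r_n\to0$,

$$Th_n(X)-Tf(X)=O_p(r_n)\quad\Longrightarrow\quad\Lambda h_n(Z)-\Lambda f(Z)=O_p(r_n).$$

Theorem 5.2 of Xu et al. corresponds to (b) for the two independent features $X_j$ and $X_{-j}$.

Links are covered as well. Suppose $\psi$ in (1) has a continuous positive derivative. Then $\psi(Th_n)-\psi(Tf)=O_p(r_n)$ implies the premise of (c), because $Tf(X)$ is tight and $\psi^{-1}$ is locally Lipschitz.

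### 5.2 Rates for Individual Effects

Prediction bounds for least squares hold for every design. They now become bounds for the effects.

**Corollary 5.2.** Suppose Assumption 4.1 holds and $X\in[0,1]^p$. We observe $n\ge2$ i.i.d. copies of $(X,y)$, where $y=Tf(X)+\epsilon$ and $\epsilon\sim\mathcal N(0,1)$ is independent of $X$.

(a) For each $\beta>0$ there is an estimator such that, uniformly over effects $f_S$ in the unit $\beta$-Hölder ball, every identifiable contrast satisfies

$$\mathbb E\int w\,(\Lambda h_n-\Lambda f)^2\,d\nu\le Cn^{-2\beta/(2\beta+k)}.$$

(b) In the additive model, suppose $|f_j|$, $|f_j'|$ and the Lipschitz constant of $f_j'$ are at most $1$. Give each sub-network one hidden ReLU layer of width $m=\lceil(n/\log n)^{1/5}\rceil$, with parameters $\Theta_j$. Fix $B\ge3p$. Let $h_n$ minimize the training error over all layers, subject to the Group LASSO constraint $\sum_j\|\Theta_j\|_2\le B$ and an intercept in $[-p,p]$. Then, with $G_j$ as in Theorem 4.3,

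$$\mathbb E\min_{v\in N}\sum_j\int_{G_j}(h_{n,j}-f_j-v_j)^2\,dP_j\le C\Big(\frac{\log n}{n}\Big)^{4/5}.$$

The rate in (a) is the one that is minimax for independent uniform features. The rate in (b) matches it for $\beta=2$ and $k=1$, up to the logarithm.

### 5.3 Exact Support Recovery

In the additive model, let $\operatorname{supp}(f)$ be the set of $j$ for which $f_j(X_j)$ is not a.s. constant. Fix $\kappa>0$ smaller than $(P_j\otimes P_j)(\Lambda_jf\ne0)$ for every such $j$. If these effects have atomless distributions, $\kappa=1/2$ works.

**Corollary 5.3.** Suppose Assumption 4.1 holds, every $\Lambda_j$ is identifiable, and $Th_n(X)-Tf(X)=O_p(r_n)$. Let $\tau_n\to0$ and $\tau_n/r_n\to\infty$. Select feature $j$ when $|\Lambda_jh_n|>\tau_n$ on more than a fraction $\kappa$ of $n$ independent held-out pairs. Then the selected set equals $\operatorname{supp}(f)$ with probability tending to one.

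## 6 Examples

### 6.1 Designs That Are Covered

Any joint density satisfies Assumption 4.1, and so do many singular designs. Let $X_j=\phi_j(W)$, where $W$ has a Lebesgue density and the $\phi_j$ are locally Lipschitz. By the coarea formula, the assumption holds if every set of at most $2k$ gradients $\nabla\phi_j$ is linearly independent almost everywhere. For NAM, two latent variables can thus generate any number of features. Height, weight and body mass index are an example, and their logarithms form an exact concurvity.

Identifiability is often easy to check.

**Proposition 6.1.** In the additive model, Assumption 4.1 holds and $N$ contains only constants in each of the following cases.

(a) $X$ has a Lebesgue density whose positivity set is, up to a null set, open and connected.

(b) $P$ has the same null sets as a law with pairwise independent coordinates.

Case (b) includes $X_j=W_1+jW_2\bmod1$, for any $p$ and any positive density of $W$ on $[0,1]^2$.

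### 6.2 Sharpness

**Theorem 6.2 ($2k-1$ features are not enough).** Let $k\ge1$, $S_1=\{1,\dots,k\}$, $S_2=\{k+1,\dots,2k\}$ and $\mathcal S=\{S_1,S_2\}$. Let $\Lambda g(x,x')=g_{S_1}(x)-g_{S_1}(x')$, with $\nu=P_{S_1}\otimes P_{S_1}$. There is a law $P$ on $[0,1]^{2k}$ with the following properties.

(a) Any $2k-1$ features are independent and uniform, and $N$ contains only constants.

(b) Both conclusions of Theorem 4.2 fail, and $\Lambda$ admits no weight as in Theorem 4.4.

(c) In the regression model of Corollary 5.2, for each $\beta>0$ there is $c>0$ such that, for infinitely many $n$,

$$\inf_{\hat\Lambda}\sup_f\ \Pr\Big(|\hat\Lambda(Z)-\Lambda f(Z)|\ge c(\log n)^{-\beta}\Big)\ge\frac1{10}.$$

The infimum is over all estimators, and the supremum is over effects in the unit $\beta$-Hölder ball. Squared prediction error of order $n^{-2\beta/(2\beta+k)}$ is still attainable.

**Example 6.3 (Trimming is necessary).** Let $I_l=(2^{-l},2^{1-l}]$ for $l\ge1$. Take a density on $(0,1]^2$ proportional to $1$ on each $I_l\times I_l$, and to $8^{-l-m}$ on $I_l\times I_m$ for $l\ne m$. It is bounded and positive, so $N$ contains only constants. For $g=(1_{I_l},-1_{I_l})$ we have $\operatorname{Var}g_1\ge c4^{-l}$ and $\mathbb E(Tg)^2\le C8^{-l}$. Hence (2) fails.

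## 7 Discussion

Under pairwise densities, exact concurvity is the only obstacle to recovering the effects of an additive model in probability at the prediction rate. Approximate concurvity changes the constants and can spoil a small part of the feature range. The same holds at order $k$ with densities for $2k$ features.

Our constants and weights are not explicit, and $p$ is fixed. They cannot be uniform over designs, since two features with a joint density can be arbitrarily close to each other. Concurvity can therefore still be severe at a given sample size. A natural next step is to estimate the weights from unlabeled data, which would show which parts of a plotted effect are reliable.

## Appendix A. Proofs of Main Results

We use the following standard facts.

- A continuous linear surjection between complete metric vector spaces is open. Finite-dimensional subspaces of such spaces carry their usual topology, and their sum with a closed subspace is closed (Rudin, 1991, 2.12, 1.21 and 1.42).
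- A Borel subset of a product of standard Borel spaces has a universally measurable projection, and a universally measurable selector on that projection (Kechris, 1995, 18.1 and 21.10).

Three classical ideas also enter. The ideals in Lemma A.1 follow the algebraic approach to many-body spectra (Amrein et al., 1996). The gluing in Section A.2 is a Mittag-Leffler argument. The passage from continuity to a weight in Section A.4 is the factorization argument of Nikishin (1970) and Maurey (1974).

### A.1 Spectral Gaps after Trimming

Replacing each $\mu_j$ by an equivalent measure, we assume it is a probability. Write $\mu_U=\bigotimes_{j\in U}\mu_j$, with $\mathcal X_\emptyset$ a single point. For the induction in Sections A.1 and A.2, we let $P$ be any finite measure, allow $\emptyset\in\mathcal S$, and use $\mathcal G=\prod_SL^0(\mu_S)$. This does not change $T\mathcal G$. The map $T$ is continuous because $P_S\ll\mu_S$.

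Let $\mathcal H=\bigoplus_SL^2(\mu_S)$. For $R\subseteq[p]$, let $\mathcal G^R$ and $\mathcal H^R$ consist of those $g$ with $g_S=0$ unless $R\subseteq S$. We abbreviate the superscript $\{j\}$ to $j$.

Call a Borel set $E\subseteq\mathcal X$ *tame* if, for some $K$, the marginal densities $\rho^E_{S\cup S'}$ of $P|_E$ are all at most $K$. Subsets of tame sets are tame with the same $K$. The set where all the densities of the $P_{S\cup S'}$ are at most $K$ is tame, and the measure of its complement tends to zero as $K\to\infty$.

For tame $E$, the operator $T_Eg=1_ETg$ is bounded from $\mathcal H$ to $L^2(P)$. Its Gram operator $H_E=T_E^*T_E$ is

$$(H_Eg)_S(x_S)=\sum_{S'}\int\rho^E_{S\cup S'}(x_S,z)\,g_{S'}(x_{S\cap S'},z)\,d\mu_{S'\setminus S}(z).\tag{4}$$

Let $H_E^R$ be its compression to $\mathcal H^R$. Put $N_E=\ker T_E$ and $N_E^R=N_E\cap\mathcal H^R$.

A positive semidefinite operator $H$ has *gap* $\gamma>0$ if $H^2\ge\gamma H$. Equivalently, $\langle Hg,g\rangle\ge\gamma\|g\|^2$ on $(\ker H)^\perp$. Call $E$ *regular* if it is tame and every $H_E^R$ has a gap. Taking $R=\emptyset$ shows that $T_E$ then has closed range.

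For $R\subseteq S\cap S'$, say that an operator from $L^2(\mu_{S'})$ to $L^2(\mu_S)$ has *type* $R$ if it has the form

$$u\mapsto\int a(x_S,z)\,u(x_R,z)\,d\mu_{S'\setminus R}(z)$$

with $a$ bounded and measurable. In a composition of types $R$ and $R'$, only the coordinates in $R\cap R'$ escape integration. By Fubini's theorem, the composition has type $R\cap R'$. Operators of type $\emptyset$ are Hilbert–Schmidt.

Let $\mathcal A$ be the algebra of operators on $\mathcal H$ whose blocks are finite sums of operators having a type. It contains $I$ and (4). Let $\mathcal J_j\subseteq\mathcal A$ consist of those for which all the types can be chosen to omit $j$. Each $\mathcal J_j$ is a two-sided ideal, and every product $J_1\cdots J_p$ with $J_j\in\mathcal J_j$ is compact.

**Lemma A.1.** Let $H\in\mathcal A$ be positive semidefinite. Suppose each compression $H^j$ to $\mathcal H^j$ has a gap. Then $H$ has a gap, and

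$$\ker H=\overline{\textstyle\sum_j\ker H^j}\oplus\mathcal V\quad\text{with }\dim\mathcal V<\infty.$$

*Proof.* The case $p=0$ is trivial. Rescale so that $\|H\|\le1$, and let $\gamma\le1$ be a common gap of the $H^j$. By positivity, $\ker H^j\subseteq\ker H$. Put $\mathcal W=(\sum_j\ker H^j)^\perp$, and choose $m\ge1$ with $p(1-\gamma)^m\le1/2$.

Let $e_j$ be the projection onto $\mathcal H^j$, and set

$$B_j=e_j(I-H)e_j,\qquad J_j=(I-H)^m-B_j^m.$$

Since $I-e_j\in\mathcal J_j$, we have $J_j\in\mathcal J_j$. As a difference of two positive contractions, $J_j$ has norm at most $1$. For $g\in\mathcal W$ we have $e_jg\perp\ker H^j$, so

$$\|g-J_jg\|\le\|g-(I-H)^mg\|+\|B_j^mg\|\le m\|Hg\|+(1-\gamma)^m\|g\|.$$

The operator $J=J_1\cdots J_p$ is compact, and $g-Jg=\sum_jJ_1\cdots J_{j-1}(g-J_jg)$. Therefore

$$\|g\|\le2\|Jg\|+2pm\|Hg\|\qquad(g\in\mathcal W).$$

Hence every bounded sequence in $\mathcal W$ with $Hg_n\to0$ has a convergent subsequence. It follows that $\mathcal V=\mathcal W\cap\ker H$ is finite-dimensional, and that $H$ is bounded below on $(\ker H)^\perp\subseteq\mathcal W$. ∎

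Next we describe deletions that preserve gaps. Let $\mathcal U$ be a family of subsets of members of $\mathcal S$, closed under taking subsets. Borel sets $C_U\subseteq\mathcal X_U$, $U\in\mathcal U$, form an *$\varepsilon$-trimming* if $C_\emptyset=\emptyset$ and

$$\mu_{V\setminus U}\{z:(x_U,z)\in C_V\}\le\varepsilon\quad\text{whenever }U\subsetneq V\in\mathcal U,\ x_U\notin C_U.\tag{5}$$

In particular, $\mu_V(C_V)\le\varepsilon$. Define

$$E'=\{x\in E:x_U\notin C_U\text{ for all }U\in\mathcal U\},$$

$$G_S=\{x_S:x_U\notin C_U\text{ for all }U\in\mathcal U\text{ with }U\subseteq S\},$$

and write $1_Gg=(1_{G_S}g_S)_S$. Then $\mu_S(G_S^c)\le2^p\varepsilon$, and $P(E\setminus E')\le2^pK\varepsilon$ for tame $E$.

**Lemma A.2.**

(a) For every $\varepsilon>0$ there is $\eta>0$ such that any sets $B_U$ with $\mu_U(B_U)\le\eta$ are contained in the sets of an $\varepsilon$-trimming.

(b) Let $E$ be tame and let $H_E^R$ have gap $\gamma$. If $2^pK|\mathcal S|\varepsilon\le\gamma/4$, then for every $\varepsilon$-trimming, $H_{E'}^R$ has gap $\gamma/4$ and

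$$N_{E'}^R=\overline{N_E^R+(I-1_G)\mathcal H^R}.$$

*Proof.* (a) Proceed by decreasing $|U|$. Let $C_U$ be $B_U$ together with all $x_U$ for which the inequality in (5) fails for some $V\supsetneq U$. Markov's inequality gives

$$\mu_U(C_U)\le\eta+\varepsilon^{-1}\sum_{V\supsetneq U}\mu_V(C_V).$$

For small $\eta$ this forces $\mu_\emptyset(C_\emptyset)<1$, that is, $C_\emptyset=\emptyset$.

(b) Suppose $g=1_Gg$. If $x\in E\setminus E'$ and $x_S\in G_S$, then $x_V\in C_V$ for some $V\not\subseteq S$, while $x_{S\cap V}\notin C_{S\cap V}$. The marginal density of $P|_E$ on $\mathcal X_{S\cup V}$ is at most $K$. Applying (5) with $U=S\cap V$ and summing over $V$ gives

$$\int_{E\setminus E'}g_S^2\,dP\le2^pK\varepsilon\|g_S\|^2.$$

By Cauchy–Schwarz, $\|T_Eg-T_{E'}g\|^2\le(\gamma/4)\|g\|^2$.

Now $T_{E'}$ vanishes on $L=N_E^R+(I-1_G)\mathcal H^R$. If $g\in\mathcal H^R$ is orthogonal to $L$, then $g=1_Gg$ and $g\perp N_E^R$. Therefore

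$$\|T_{E'}g\|\ge\sqrt\gamma\,\|g\|-\tfrac12\sqrt\gamma\,\|g\|.$$

Both claims follow. ∎

**Lemma A.3.** For every $\delta>0$, every tame set $E$ contains a regular set $E'$ with $P(E\setminus E')\le\delta$.

*Proof.* List the subsets $R$ of members of $\mathcal S$ by decreasing size. For every other $R$, $\mathcal H^R=0$. We treat the list in order, shrinking $E$ by an arbitrarily small amount at each step. Suppose all predecessors of $R$ have gaps.

Write $\mathcal H^R=L^2(\mu_R;\tilde{\mathcal H})$, where $\tilde{\mathcal H}=\bigoplus_{S\supseteq R}L^2(\mu_{S\setminus R})$. Fix bounded Borel versions of the densities in (4). Freezing $x_R=x$ defines self-adjoint operators $H_x$ on $\tilde{\mathcal H}$ with

$$(H_E^Rg)(x)=H_xg(x).$$

They belong to the algebra $\mathcal A$ of the family $\{S\setminus R:R\subseteq S\in\mathcal S\}$.

An inequality between such fibrewise operators holds if and only if it holds for $\mu_R$-a.e. $x$. To see this, test it on $1_B(x)u$, with $B$ Borel and $u$ in a countable dense set. Thus, for a.e. $x$, $H_x$ is positive semidefinite, and for each $j\notin R$ its compression $H_x^j$ inherits the gap of $H_E^{R\cup\{j\}}$. By Lemma A.1, $H_x$ has a gap for a.e. $x$. If $R=\emptyset$, the step is complete.

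Otherwise, first choose $\varepsilon$ so small that Lemma A.2(b) applies to every predecessor and $2^pK\varepsilon\le2^{-p}\delta$. The Borel set

$$B_R=\{x:H_x^2\ge\gamma H_x\text{ fails}\}$$

has measure tending to zero as $\gamma\to0$. For small $\gamma$, Lemma A.2(a) gives an $\varepsilon$-trimming, indexed by the subsets of $R$, with $B_R\subseteq C_R$.

The trimmed set is $E'=E\cap\{x_R\in D\}$ for some $D$ disjoint from $B_R$. Hence $H_{E'}^R$ has fibres $1_D(x)H_x$, and so has gap $\gamma$. All predecessors retain a gap by Lemma A.2(b). There are at most $2^p$ steps, so the total measure removed is at most $\delta$. ∎

We also need relations that are not square-integrable. Define

$$Z_E=\{v\in\mathcal G:Tv=0\ P\text{-a.e. on }E\},\qquad Y_E=\overline{\textstyle\sum_j(Z_E\cap\mathcal G^j)},$$

with the closure taken in $\mathcal G$. The space $Z_E$ is closed and contains $Y_E$.

**Lemma A.4.** If $E$ is tame and $H_E$ has a gap, then $N_E$ is dense in $Z_E$. If $E$ is regular, then $Z_E=Y_E+\mathcal V$ for a finite-dimensional space $\mathcal V\subseteq\mathcal H$.

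*Proof.* Let $v\in Z_E$ and let $\varepsilon$ be small. For large $M$, Lemma A.2(a) gives an $\varepsilon$-trimming, indexed by all subsets of members of $\mathcal S$, with $\{|v_S|>M\}\subseteq C_S$. Then $1_Gv$ is bounded and lies in $N_{E'}$. By Lemma A.2(b), it is an $L^2$-limit of elements of $1_GN_E$. Hence

$$d(v,N_E)\le\sum_S\mu_S(G_S^c)\le2^p|\mathcal S|\varepsilon.$$

Letting $\varepsilon\to0$ proves density. For regular $E$, Lemma A.1 gives $N_E\subseteq Y_E+\mathcal V\subseteq Z_E$. The middle space is closed, which proves the second claim. ∎

### A.2 Proof of Theorem 4.2

By the open mapping theorem, closedness of $T\mathcal G$ implies that

$$\text{for every }\delta>0\text{ there is }\eta>0\text{ such that }\ |Tg|_0\le\eta\ \Rightarrow\ d(g,N)<\delta.\tag{6}$$

We prove closedness by induction on $p$. The case $p=0$ is trivial.

**Step 1: (6) holds for $g\in\mathcal G^j$.** We may assume that some $S\in\mathcal S$ contains $j$. By passing to subsequences, it suffices to show that $d(g_n,N)\to0$ when $g_n\in\mathcal G^j$ and $Tg_n\to0$ almost everywhere.

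Disintegrate $P=\int\delta_x\otimes P^x\,d\mu_j(x)$ over the $j$-th coordinate. For $S,S'\ni j$ and a.e. $x$, the marginal of $P^x$ on $(S\cup S')\setminus\{j\}$ has as its density the section at $x$ of the density of $P_{S\cup S'}$. After discarding a Borel null set of $x$, the induction hypothesis therefore applies to $P^x$ and the family $\{S\setminus\{j\}:j\in S\in\mathcal S\}$.

Let $\tilde{\mathcal G}$ be the space of effects for this family, $\tilde T$ its sum map, and $N^x$ its null space under $P^x$. The space $\tilde{\mathcal G}$ is Polish and does not depend on $x$. By Fubini's theorem, $\mathcal G^j=L^0(\mu_j;\tilde{\mathcal G})$. Applying (6) in each fibre gives

$$d_n(x):=d\big(g_n(x,\cdot),N^x\big)\to0\quad\text{for a.e. }x.$$

The function $(x,u)\mapsto\int\min(1,|\tilde Tu|)\,dP^x$ is Borel in $x$ and continuous in $u$. Its zero set $\{(x,u):u\in N^x\}$ is therefore Borel. By the projection theorem, $d_n$ agrees a.e. with a Borel function. By the selection theorem, there is a measurable choice $v_n(x)\in N^x$ within distance $d_n(x)+1/n$ of $g_n(x,\cdot)$, for a.e. $x$. This defines $v_n\in N$, and bounded convergence gives

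$$|g_n-v_n|_0\le\int d_n\,d\mu_j+\frac1n\to0.$$

This proves Step 1.

Every $v\in Z_E$ has $|Tv|_0\le P(E^c)$, and $d(\cdot,N)$ is subadditive and continuous. Applying Step 1 with $\delta/p$ for each $j$ shows that, for every $\delta>0$, there is $\eta>0$ such that

$$P(E^c)\le\eta\quad\Longrightarrow\quad d(v,N)\le\delta\ \text{ for all }v\in Y_E.\tag{7}$$

**Step 2: solutions on large sets.** Let $F$ be in the closure of $T\mathcal G$, and choose $g_n$ with $Tg_n\to F$ almost everywhere. By Egorov's theorem and a union bound, for each $m$ there is a tame set with complement of measure at most $2^{-m}$ on which:

- the convergence is uniform;
- $|g_{n,S}(x_S)|\le M_{m,n}$ for all $n$ and $S$, for some constants $M_{m,n}$.

By Lemma A.3, it contains a regular set $E_m$ with $P(E_m^c)\le2^{1-m}$. Truncating $g_n$ at $M_{m,n}$ does not change $Tg_n$ on $E_m$. So $1_{E_m}F$ lies in the $L^2$-closure of the range of $T_{E_m}$, and hence in the range itself.

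Put $D_m=\bigcap_{l\ge m}E_l$ and

$$\mathcal M_m=\{u\in\mathcal G:Tu=F\text{ a.e. on }D_m\}.$$

The sets $D_m$ increase and $P(D_m^c)\to0$. The $\mathcal M_m$ are decreasing, nonempty, closed affine spaces, and $\mathcal M_m+N=\mathcal M_m$.

**Step 3: approximate stabilization.** We claim that for every $\delta>0$ and all sufficiently large $m$,

$$d(u,\mathcal M_l)\le\delta\quad\text{for all }u\in\mathcal M_m\text{ and }l\ge m.\tag{8}$$

Take $\eta$ from (7). By Lemma A.3, there are $m_0$ and a regular $E\subseteq D_{m_0}$ with $P(E^c)\le\eta$. For $m\ge m_0$, the spaces $\mathcal M_m$ lie in a single translate of $Z_E$. By Lemma A.4, their images in $\mathcal G/Y_E$ form a decreasing sequence of nonempty finite-dimensional affine spaces. This sequence is eventually constant.

For large $m$ and any $l\ge m$, each $u\in\mathcal M_m$ can thus be written as $u'+v$, with $u'\in\mathcal M_l$ and $v\in Y_E$. Since $u'+N\subseteq\mathcal M_l$, (7) gives (8).

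**Step 4: gluing.** Choose $m_1<m_2<\cdots$ such that (8) holds at $m_i$ with $\delta=2^{-i}$. Pick $u_i\in\mathcal M_{m_i}$ successively, with $|u_{i+1}-u_i|_0\le2^{1-i}$. The sequence converges in $\mathcal G$. Its limit $u$ lies in every $\mathcal M_m$, so $Tu=F$. This completes the induction and proves (i).

From now on, $P$ is a probability and $\mathcal G=\prod_SL^0(P_S)$ again. Part (i) gives (6) for this space, with some constant $\eta_0$. Put $\eta=\eta_0/2$. If $P(|Tg|>t)\le\eta$, then $|T(\eta g/t)|_0\le\eta_0$. So there is $v\in N$ with $|\eta(g-v)/t|_0<\delta$, which implies (ii). ∎

### A.3 Proof of Theorem 4.3

A joint density vanishes almost everywhere on the set where one of its marginal densities vanishes. We may therefore take $\mu_j=P_j$. Choose a regular set $E$ with $P(E)\ge1-\delta$, and let $G_j=\{\rho_j^E>0\}$. Then $P_j(G_j)\ge P(E)$.

Elements of $Z_E\cap\mathcal G^j$ vanish on $G_j$, so $1_GY_E=0$. By Lemma A.4, $1_GZ_E=1_G\mathcal V$ is a finite-dimensional subspace of $\mathcal H$. It contains $1_GN$, which proves the last assertion of the theorem. By finite dimensionality, there is also $\delta'>0$ such that

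$$z\in1_GZ_E,\quad|z|_0\le\delta'\quad\Longrightarrow\quad\|z\|\le1.$$

Let $g\in\mathcal H$ satisfy $\|Tg\|_{L^2(P)}\le\eta$. For sufficiently small $\eta$, independent of $g$, two things hold:

- By (6), there is $v\in N$ with $|g-v|_0\le\delta'/2$.
- By the gap of $H_E$, we can write $g=z+u$ with $z\in N_E$, $\|u\|\le1$ and $|u|_0\le\delta'/2$.

Then $1_G(z-v)\in1_GZ_E$ and $|1_G(z-v)|_0\le\delta'$. Hence

$$\|1_G(g-v)\|\le\|1_G(z-v)\|+\|u\|\le2.$$

Homogeneity gives the inequality with $C=4/\eta^2$. ∎

### A.4 Proofs of Theorem 4.4 and Corollary 4.5

The weighted inequality clearly forces $\Lambda N=0$. Conversely, let $\Lambda$ be identifiable. By (6) and the continuity of $\Lambda$, for every $\delta>0$ there is $\eta>0$ such that

$$|Tg|_0\le\eta\quad\Longrightarrow\quad|\Lambda g|_0\le\delta.\tag{9}$$

With $M_\delta=1/\eta$, it follows that $\nu(|\Lambda g|>M_\delta)\le\delta$ whenever $\mathbb E(Tg)^2\le1$.

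Consider finite sums $\phi=\sum_i(\Lambda g^i)^2$ with $\sum_i\mathbb E(Tg^i)^2\le1$. They form a convex set. For such a sum, let $g^\xi=\sum_i\xi_ig^i$ with independent standard normal $\xi_i$.

By Markov's inequality, $\|Tg^\xi\|_{L^2(P)}\le2$ with probability at least $3/4$. For each fixed $z$, $|\Lambda g^\xi(z)|\ge\frac12\sqrt{\phi(z)}$ with probability at least $1/2$. Both events therefore occur with probability at least $1/4$. Fubini's theorem gives

$$\tfrac14\,\nu(\phi>16M_\delta^2)\le\mathbb E_\xi\Big[1\{\|Tg^\xi\|_{L^2(P)}\le2\}\;\nu(|\Lambda g^\xi|>2M_\delta)\Big]\le\delta.$$

Let $\mathcal C$ be the convex set of bounded nonnegative functions dominated by some such $\phi$. Let

$$\mathcal K=\Big\{w:0\le w\le1,\ \int w\,d\nu\ge1-4\delta\Big\},$$

which is convex and weakly compact in $L^2(\nu)$. For each $\chi\in\mathcal C$, the weight $w=1\{\chi\le16M_\delta^2\}$ lies in $\mathcal K$ and has $\int w\chi\,d\nu\le16M_\delta^2$. The minimax theorem yields a single $w_\delta\in\mathcal K$ satisfying this bound for all $\chi\in\mathcal C$.

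By monotone convergence and homogeneity,

$$\int w_\delta(\Lambda g)^2\,d\nu\le16M_\delta^2\,\mathbb E(Tg)^2.$$

Since $\nu(w_\delta=0)\le4\delta$, the weight $w=\sum_{l\ge1}2^{-l}w_{1/l}/(16M_{1/l}^2)$ is positive a.e. and proves Theorem 4.4.

For Corollary 4.5, an $L^2$-limit is a limit in probability, so Theorem 4.2(i) provides $f$. Pythagoras' theorem gives

$$\mathbb E(y-Th)^2-\mathbb E(y-Tf)^2=\mathbb E\big(T(h-f)\big)^2.$$

Now apply Theorem 4.4 to $h-f$. ∎

### A.5 Proofs in Section 5

*Proof of Theorem 5.1.* Assume (a). For random $u_n\in\mathcal G$, (9) gives

$$\mathbb E|\Lambda u_n|_0\le\delta+\eta^{-1}\mathbb E|Tu_n|_0.$$

Thus $Tu_n(X)\to0$ in probability implies $\Lambda u_n(Z)\to0$ in probability. Taking $u_n=h_n-f$ proves (b).

A sequence is $O_p(1)$ if and only if its product with every deterministic sequence $a_n\to0$ tends to zero in probability. Taking $u_n=a_n(h_n-f)/r_n$ therefore proves (c).

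Either (b) or (c) implies (a), by taking $h_n=f+v$ with $v\in N$. ∎

*Proof of Corollary 5.2.* We use Lemma 4 of Schmidt-Hieber (2020), which holds for any i.i.d. design on $[0,1]^p$ with standard normal noise. Suppose the regression function $F$ and a class $\mathcal F$ are bounded by $b\ge1$. Let $\mathcal N_n$ be the sup-norm covering number of $\mathcal F$ at radius $1/n$. Then least squares over $\mathcal F$ satisfies

$$\mathbb E\|\hat F-F\|_{L^2(P)}^2\le C\Big(\inf_{F'\in\mathcal F}\|F'-F\|_{L^2(P)}^2+b^2\,\frac{1+\log\mathcal N_n}{n}\Big).\tag{10}$$

(a) Let $\mathcal F$ consist of sums of elements of sup-norm $\varepsilon$-nets of the Hölder balls. The classical entropy bound gives $\log|\mathcal F|\le C\varepsilon^{-k/\beta}$. Take $\varepsilon=n^{-\beta/(2\beta+k)}$ in (10) and apply Theorem 4.4.

(b) The linear interpolant of $f_j$ at the points $i/m$ has error at most $m^{-2}$. It equals

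$$f_j(0)+\sum_{i=0}^{m-1}a_i(x-i/m)_+\quad\text{with }\sum_i|a_i|\le2.$$

Putting a factor $\sqrt{|a_i|}$ in each layer represents the $i$-th neuron with squared norm at most $3|a_i|$. So $\|\Theta_j\|_2\le\sqrt6$, and the interpolants satisfy the constraints.

On the constraint set, the network is bounded and is Lipschitz in its $3mp+1$ parameters, with constants depending only on $p$ and $B$. Hence $\log\mathcal N_n\le Cm\log n$. The right side of (10) is then $O(m^{-4}+m\log n/n)$. Apply Theorem 4.3 to $h_n-f$. ∎

*Proof of Corollary 5.3.* By Theorem 5.1, $\Lambda_jh_n(Z)-\Lambda_jf(Z)=o_p(\tau_n)$. Therefore

$$1\{|\Lambda_jh_n(Z)|>\tau_n\}-1\{\Lambda_jf(Z)\ne0\}\to0$$

in probability, and hence in $L^1$. By the law of large numbers, the held-out fraction converges in probability to $(P_j\otimes P_j)(\Lambda_jf\ne0)$. This limit exceeds $\kappa$ on the support and is zero off it. A union bound over $j$ finishes the proof. ∎

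### A.6 Proofs in Section 6

*Proof of Proposition 6.1.* Assumption 4.1 is immediate in both cases.

(a) Let $O$ be the open set, and let $v\in N$. On each open box $\prod_jI_j\subseteq O$, Fubini's theorem shows that $v_j$ is a.e. constant on $I_j$. These intervals cover the $j$-th projection of $O$, which is connected. Hence $v_j$ is a.s. constant.

(b) The space $N$ depends only on null sets. We may therefore assume pairwise independence and take $\mu_j=P_j$. Then $\mathcal X$ is tame, and for $g\in\mathcal H$,

$$\mathbb E(Tg)^2=\sum_j\operatorname{Var}g_j+\Big(\sum_j\mathbb Eg_j\Big)^2.$$

So $H_{\mathcal X}$ has a gap, and its kernel consists of constants. By Lemma A.4, this finite-dimensional kernel is dense in $N$, and hence equals $N$. ∎

*Proof of Theorem 6.2.* We use the classical small divisors of an irrational rotation. Set $q_1=2$, $q_{l+1}=4^{q_l}$ and $\alpha=\sum_l1/q_l$. The binary expansion of $\alpha$ is not eventually periodic, so $\alpha$ is irrational. The distance from $q_l\alpha$ to the integers is at most $2q_l4^{-q_l}\le2^{-q_l}$.

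Let $X_1,\dots,X_{2k-1}$ be independent and uniform, and let $\xi\in\{0,1\}$ be an independent fair coin. Write $\sigma_i=\sum_{j\in S_i}X_j\bmod1$, and define $X_{2k}$ by

$$\sigma_2=\sigma_1+\alpha\xi\pmod1.$$

(a) Given $\xi$, the vector $X$ is uniform on a coset of the subgroup $\{\sigma_1=\sigma_2\}$ of the torus. So any $2k-1$ coordinates are independent and uniform.

Let $v\in N$. Given $(\sigma_1,\xi)$, the blocks $X_{S_1}$ and $X_{S_2}$ are independent and uniform on the level sets of their sums. Independent variables with sum zero are constant, so $v_{S_i}=\phi_i(\sigma_i)$ for measurable functions $\phi_i$. The two values of $\xi$ give

$$\phi_2(s)=-\phi_1(s)=\phi_2(s+\alpha)\quad\text{for a.e. }s.$$

Irrational rotations are ergodic, so both functions are constant.

(b) Let $g^l=(\cos2\pi q_l\sigma_1,\,-\cos2\pi q_l\sigma_2)$. The cosine of a uniform angle is at least $1/2$ with probability $1/3$, and at most $-1/2$ with probability $1/3$. Hence

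$$|Tg^l|\le2\pi\,2^{-q_l}\ \text{ a.s.},\qquad\nu(|\Lambda g^l|\ge1)\ge\tfrac29.$$

This contradicts the conclusion of Theorem 4.2(ii), and therefore that of (i), which implies it. It also rules out a weight, since $\int w(\Lambda g^l)^2d\nu\to0$ would force $\Lambda g^l\to0$ in probability.

(c) For a small constant $c_0=c_0(k,\beta)$, both terms of $f^l=c_0q_l^{-\beta}g^l$ lie in the unit Hölder ball. At sample size $n=4^{q_l}$, the Kullback–Leibler divergence between the data under $f^l$ and under $0$ is

$$\frac n2\,\mathbb E(Tf^l)^2\le2\pi^2c_0^2q_l^{-2\beta}\to0.$$

By Pinsker's inequality, the total variation distance tends to zero.

Fix $z$ with $|\Lambda g^l(z)|\ge1$. The two targets at $z$ differ by at least $c_0q_l^{-\beta}$. For any estimator, the probabilities of an error of at least $c_0q_l^{-\beta}/2$ under the two hypotheses therefore sum to at least $1-o(1)$, uniformly in $z$. Integrating over $z$, one hypothesis has error probability at least $\frac19-o(1)$. Since $q_l=\log_4n$, this is the stated lower bound.

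The prediction bound follows from (10) as in Corollary 5.2(a), since (10) needs no assumption on the design. ∎
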